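\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\DeclareMathOperator{\opt}{OPT}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}

\title{Paying for the Black Box Only Once:\\ Budget Feasible Mechanisms for Independence Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A buyer with additive values and a hard budget wants to procure an independent set of an independence system, whose elements are sellers with private costs. Amanatidis, Birmpas and Markakis showed that a deterministic $\rho$-approximation algorithm for the unbudgeted problem yields truthful budget feasible mechanisms with ratios $2\rho+2$ (deterministic) and $2\rho+1$ (randomized). Under the same assumption, we give a deterministic mechanism with ratio $\rho+1.9$, which improves on both bounds for every $\rho\ge1$. For budgeted weighted matching this is a polynomial time deterministic $2.9$-approximation. The additive term is within $0.9$ of the best possible in the oracle model: for every fixed $\rho$, getting a constant ratio below $\rho+1$ takes exponentially many approximation and independence queries, even if costs are public. Finally, for every fixed $\eps>0$ and all sufficiently large $\rho$, we obtain ratio $\rho+1+\eps$ with a universally truthful mechanism that makes polynomially many queries of these two kinds.
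\end{abstract}

\section{Introduction}

We consider procurement auctions in which the buyer faces both a budget and a combinatorial constraint. Every agent $i$ sells one item, with a public value $v_i$ and a cost $c_i$. The purchased items must form a member of a downward closed family, such as the matchings of a graph. Maximizing the total value subject to this requirement and to a bound $B$ on the total cost is the \emph{Independence System Knapsack} problem.

When costs are private, agents have to be paid enough to report them truthfully, and the budget applies to these payments. The benchmark remains the optimum under known costs. Since many different families are of interest, one would like a general reduction that takes any approximation algorithm for the problem without a budget and turns it into a truthful, budget feasible mechanism. The main theorem of Amanatidis, Birmpas and Markakis \cite{ABM16} is such a reduction. From a deterministic $\rho$-approximation it produces a deterministic $(2\rho+2)$-approximate mechanism and a randomized $(2\rho+1)$-approximate one. We ask how much a reduction of this kind has to lose.
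\medskip

\noindent{\bf Contribution:} In Section \ref{sec:det} we remove the factor $2$ in front of $\rho$. With the same subroutine as in \cite{ABM16}, we obtain a deterministic mechanism with ratio $\rho+1.9$ (Theorem \ref{thm:det}). When the unbudgeted problem can be solved exactly in polynomial time, as for matchings or the intersection of two matroids, the ratio is $2.9$, compared with the deterministic $4$ and the randomized $3$ of \cite{ABM16}. For $d$-dimensional matching with the subroutine used there, the deterministic ratio goes from $2d$ to $d+0.9$. The mechanism puts a surcharge on bids above half the budget, discards agents until the known solutions depend on a single agent, and then improves one affordable solution by lowering the prices of the agents outside it.

In Section \ref{sec:limit} we study the limit of such reductions when an independence oracle is also available. For each fixed $\eps>0$ and all $\rho$ above a (very large) constant depending on $\eps$, we give a universally truthful mechanism with ratio $\rho+1+\eps$ (Theorem \ref{thm:rand}). We also show that, for every fixed $\rho$, no algorithm with subexponentially many oracle queries has a constant ratio below $\rho+1$, truthful or not (Theorem \ref{thm:lower}). Thus the best ratio of a universally truthful reduction with polynomially many queries is $\rho+1+o(1)$ as $\rho\to\infty$. We do not determine it for small $\rho$.
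\medskip

\noindent{\bf Related Work:} Budget feasible mechanisms were introduced by Singer \cite{Singer10}. For Knapsack, where every set is independent, Chen et al.~\cite{CGL11} proved lower bounds of $1+\sqrt2$ for deterministic and $2$ for randomized mechanisms. Gravin et al.~\cite{GJLZ20} gave a deterministic $3$-approximation and an optimal randomized $2$-approximation for that case. Their deterministic bound is tight against the fractional optimum, a stronger benchmark than ours. For general independence systems the closest work is \cite{ABM16}, which builds on the descending price mechanism of Goel et al.~\cite{GNS14}. Leonardi et al.~\cite{LMSZ17} obtained deterministic ratios of $4$ for matroids and $3\rho+1$ for matroid intersections. Results for broader valuation classes include the randomized mechanisms for XOS functions of \cite{BCGL12,NPS}, and the deterministic $3.796$-approximation of Han and Lu \cite{HL26} for monotone submodular functions, a class that does not contain matchings.

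Several of our tools have earlier sources. The plan of stopping the greedy deletions one agent early, and then posting prices to the survivors, is due to Gravin et al.~\cite{GJLZ20} in the additive case. Protecting one candidate solution while lowering the prices of the other agents appears in Balkanski et al.~\cite{BGGST22}. Truthfulness follows from the usual argument for descending auctions \cite{MS20}. Our surcharge resembles the bonus given to large items in the analysis of bin packing \cite{JDUGG74}.

The quantity $\rho+1$ also arises without incentives. Kulik et al.~\cite{KST15} reach $\rho+1+\eps$ for a class of budgeted subset selection problems using Lagrangian relaxation and enumeration of valuable elements; we use such an enumeration in Section \ref{sub:rand}. Doron-Arad and Shachnai \cite{DS23} prove conditional hardness of $2-\eps$ for budgeted independent set in bipartite graphs, where $\rho=1$. Our lower bound uses the standard method of hiding a random set from an oracle algorithm (see, e.g., \cite{MSV08}).

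\section{Definitions and Notation}

An \emph{independence system} is a pair $(U,I)$, where $U$ is a set of $n$ agents and $I\subseteq 2^U$ is a nonempty family closed under taking subsets. Its members are called \emph{independent}. Agent $i$ has a value $v_i>0$ and a cost $c_i\ge0$. We assume that all singletons are independent, as other agents can be ignored, and we scale the budget to $B=1$. For a vector $y$ we write $y(S)=\sum_{i\in S}y_i$, and we abbreviate $S\setminus\{i\}$ to $S-i$. A set $S$ is \emph{feasible} if $S\in I$ and $c(S)\le1$. We fix a feasible set $O$ of maximum value and let $\opt=v(O)$.

We are given a deterministic \emph{$\rho$-approximation algorithm} $f$ for the unbudgeted problem. On input $X\subseteq U$ it returns an independent set $f(X)\subseteq X$ such that
\[v(S)\le\rho\cdot v(f(X))\qquad\text{for every independent } S\subseteq X.\]
Here $\rho\ge1$ may depend on the size of the instance, and our mechanisms do not need to know it. An \emph{independence oracle} tells whether a given set is in $I$.
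\medskip

\noindent{\bf Mechanism Design.} A mechanism receives a bid $b_i$ from each agent, selects an independent set of winners, and pays them. It is \emph{truthful} if bidding $c_i$ is a dominant strategy, \emph{individually rational} if every winner is paid at least his bid, and \emph{budget feasible} if the payments always sum to at most $1$. It is \emph{$\alpha$-approximate} if, under truthful bids, the expected value of the winners is at least $\opt/\alpha$. A randomized mechanism is \emph{universally truthful} if it is a distribution over deterministic truthful mechanisms; individual rationality and budget feasibility must then hold for every outcome of its coins.

Our mechanisms keep a set of \emph{active} agents and a \emph{price} $p_i$ for each of them. To \emph{offer} $q$ to agent $i$ means to delete him for good if $b_i>q$, and otherwise to replace $p_i$ by $\min\{p_i,q\}$. Winners are chosen among the active agents and are paid their final prices. A set $S$ of active agents is \emph{affordable} if $p(S)\le1$.

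Every mechanism starts with all prices equal to $1$ and offers $1$ to everybody. This deletes no member of $O$, and we omit the step from the descriptions. If at most one agent remains, we return the remaining set. Otherwise $i^*$ denotes a remaining agent of maximum value, and $v^*=v_{i^*}$. Ties are always broken by fixed rules that do not depend on the bids.

\section{A Deterministic Mechanism for Independence Systems}
\label{sec:det}

We first describe a pruning procedure, which is used in both of our main mechanisms. The $(\rho+1.9)$-approximation follows in Subsection \ref{sub:det}.

\subsection{Pruning}

Let $\psi:[0,1]\to\mathbb R$ be strictly increasing and left-continuous, with $\psi(0)=0$. The \emph{score} of agent $i$ is $\sigma_i=v_i/\psi(b_i)$, which is infinite if $b_i=0$. The output of $f$ may get much worse after a single deletion, so we keep a list $\mathcal L$ of the independent sets seen so far and put
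\[h(X)=\max_{S\in\mathcal L}v(S\cap X).\]
Thus $h(X)$ is the value of a known independent subset of $X$. The input $A$ below is a set of at least two active agents.
\medskip

\begin{algorithm}[H]
\DontPrintSemicolon\NoCaptionOfAlgo
Set $\tau=0$ and $\mathcal L=\{\{i\}\mid i\in A\}$\;
\While{true}{
Add $f(A-i)$ to $\mathcal L$ for every $i\in A$\;
Let $k\in A$ minimize $h(A-k)$, and let $j\in A$ minimize $\sigma_j$\;
\lIf{$h(A-k)\le\sigma_j$}{leave the loop}
Set $\tau=\sigma_j$ and delete $j$, so that $A$ becomes $A-j$\;
}
Set $\tau=\max\{\tau,h(A-k)\}$\;
Offer $\max\{q\in[0,1]\mid\tau\psi(q)\le v_i\}$ to every $i\in A$\;
\Return $(A,\tau,k,h)$\;
\caption{\textsc{Prune}$(A,\psi)$}
\end{algorithm}

\begin{lemma}\label{lem:prune}
\textsc{Prune} makes $O(n^2)$ calls to $f$. Its output has $\tau>0$ and satisfies:
\begin{enumerate}
\item[(i)] The agents deleted in the loop have score at most $\tau$. All others have score at least $\tau$, and hence accept the final offer.
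\item[(ii)] $h(A-k)\le\tau\le h(A)$.
\item[(iii)] $v(S)\le v_k+\rho\cdot h(A-k)$ for every independent $S\subseteq A$.
\end{enumerate}
\end{lemma}

\begin{proof}
The loop ends at the latest when $|A|=1$, which bounds the number of calls. If some agent is deleted then $\tau>0$, since scores are positive. Otherwise $A-k$ is nonempty and $\tau=h(A-k)>0$. Agents are deleted in nondecreasing order of score, and at the exit all remaining scores are at least $h(A-k)$. This gives (i).

The first inequality of (ii) is immediate, and so is the second if $\tau=h(A-k)$. Otherwise $\tau=\sigma_j$ for the last deleted agent $j$. Just before that deletion, removing any single agent would have left a known independent set of value greater than $\sigma_j$. This applies to $j$ itself, and $\mathcal L$ only grows, so $h(A)>\tau$. For (iii), observe that $v(S-k)\le\rho\cdot v(f(A-k))$ and $f(A-k)\in\mathcal L$.
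\end{proof}

Call a deterministic mechanism \emph{descending} if it uses the bids only through offers and calls to \textsc{Prune}.

\begin{lemma}\label{lem:truth}
Every descending mechanism is truthful and individually rational.
\end{lemma}

\begin{proof}
Fix the other bids, and suppose that $i$ wins with bid $b_i$ at final price $p_i$. He accepted all his offers, so $b_i\le p_i$. We claim that the run does not change if he bids any $b'$ with $b'\le b_i$ or $b'<p_i$.

All his offers are at least $p_i$, so he still accepts them. Consider a call to \textsc{Prune} that involves $i$ and returned $\tau$. If $b'\le b_i$, his score does not decrease. If $b'<p_i$, his new score exceeds $\tau$, because $\tau\psi(p_i)\le v_i$. In both cases, by Lemma \ref{lem:prune}(i), each deleting iteration picks the same agent as before. In the last iteration all scores are still at least $\tau\ge h(A-k)$, so the loop ends there. This proves the claim.

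It follows that all winning bids of $i$ lead to the same payment $p_i$, that every bid below $p_i$ wins, and that no bid above $p_i$ wins. Bidding $c_i$ is therefore optimal.
\end{proof}

Pruning alone suffices when individual values are small. For a set $X$ of active agents, let \textsc{Simple}$(X)$ return $\emptyset$ if $|X|\le1$. Otherwise it runs \textsc{Prune} on $X$ with $\psi(q)=q$, and returns the known independent subset of $A-k$ of value $h(A-k)$.

\begin{lemma}\label{lem:simple}
The output $M$ of \textsc{Simple}$(X)$ is affordable, and every feasible $S\subseteq X$ has $v(S)\le(\rho+1)v(M)+2v^*$.
\end{lemma}

\begin{proof}
The case $|X|\le1$ is trivial. Otherwise $p(M)\le v(M)/\tau\le1$. By Lemma \ref{lem:prune}, the deleted members of $S$ have total value at most $\tau c(S)\le h(A)\le v(M)+v_k$, and the others have total value at most $v_k+\rho\,v(M)$.
\end{proof}

\subsection{The Mechanism}
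\label{sub:det}

To remove the additive loss of Lemma \ref{lem:simple}, we use the constants
\[\gamma=1.56,\qquad\delta=0.34,\qquad\beta=\gamma+\delta=1.9,\qquad\kappa=\gamma/2+\delta=1.12,\]
and the function
\[\psi(q)=\begin{cases}\gamma q&\text{if } q\le1/2,\\ \gamma q+\delta&\text{if } q>1/2.\end{cases}\]
The surcharge $\delta$ keeps the prices of fairly valuable agents at $1/2$, so that any two of them can be bought together. On the other hand, at most one member of $O$ costs more than $1/2$, and therefore
\begin{equation}\label{eq:surcharge}
\sum_{i\in O}\psi(c_i)\le\beta.
\end{equation}

After pruning, the mechanism holds an affordable solution $M$ and tries to improve it. The more valuable $M$ is, the more agents we can afford to lose, and the lower the prices we offer outside $M$. A \emph{prefix} of a set always refers to the order of decreasing value.
\medskip

\begin{algorithm}[H]
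\DontPrintSemicolon\NoCaptionOfAlgo
Run \textsc{Prune} with $\psi$ on all active agents to get $(A,\tau,k,h)$\;
Measure values in units in which $\tau=1$, and set $w=v_k$\;
\lIf{$w\ge1$}{set $M=\{k\}$}
\lElse{let $M$ be the shortest prefix of value at least $1$ of the set attaining $h(A)$}
\While{$v(M)<1+w/(1+\beta)$}{
Set $t=v(M)$ and $\mu=1-\beta(t-1)/(w+1-t)$\;
Offer $\mu v_i/\gamma$ to every active agent $i\notin M$\;
Let $A'$ be the set of active agents and $N=f(A')$\;
\lIf{$v(N)\le t$}{\Return $M$}
Replace $M$ by the shortest prefix of $N$ of value greater than $t$\;
}
\Return $M$\;
\caption{\textsc{Det-Squeeze}}
\end{algorithm}
\medskip

In the rest of this section $\tau=1$, and $A$ is the set returned by \textsc{Prune}. The initial $M$ exists by Lemma \ref{lem:prune}(ii), and $v(M)\ge1$ throughout. The loop condition is equivalent to $\beta(t-1)<w+1-t$. Hence, inside the loop, $w+1-t>0$ and $\mu\in(0,1]$. From one iteration to the next, $t$ increases and $\mu$ decreases.

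The mechanism is descending, so truthfulness is already settled. We turn to the payments.

\begin{lemma}\label{lem:budget}
\textsc{Det-Squeeze} is budget feasible.
\end{lemma}

\begin{proof}
Members of $M$ receive no offers while they are in $M$. So it suffices to show that each set assigned to $M$ is affordable at the time of the assignment. Since $\mathcal L$ contains all singletons and $h(A-k)\le1$, every $i\in A-k$ has $v_i\le1$. Moreover $\psi(p_i)\le v_i$ for all $i\in A$, which gives
\begin{equation}\label{eq:prices}
p_i\le\frac{v_i}{\gamma};\qquad p_i\le\frac12\ \text{ if } v_i\le\kappa;\qquad p_k\le\frac{w-\delta}{\gamma}\ \text{ if } w>\kappa.
\end{equation}

If $w\ge1$, the initial set $\{k\}$ is affordable. If $w<1$ and the initial $M$ has at most two members, it is affordable by \eqref{eq:prices}. If it has more, the value $u$ of its last member satisfies $2u\le v(M)-u<1$. Then $v(M)<3/2<\gamma$, and $M$ is again affordable.

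Now let $Q$ be the prefix chosen in an iteration with parameters $t$ and $\mu$, and let $u$ be the value of its last member, so that $v(Q)-u\le t$. We start with a general estimate. Suppose that $|Q|\ge3$ and that $p_i\le\lambda v_i/\gamma$ for all $i\in Q$, where $\lambda\ge\mu$. Then $u\le t/2$. Since $v(Q)>v(M)$, some member $i$ of $Q$ is outside $M$. He has $v_i\ge u$ and has just accepted $\mu v_i/\gamma$. Hence
\begin{equation}\label{eq:prefix}
\gamma\,p(Q)\le\lambda v(Q)-(\lambda-\mu)u\le\lambda t+\mu u\le t(\lambda+\mu/2).
\end{equation}

\emph{Case 1: $w\le\kappa$.} All prices are at most $1/2$, so we may assume $|Q|\ge3$. By \eqref{eq:prefix} with $\lambda=1$, it suffices that $t(2+\mu)\le2\gamma$. As $0<w+1-t\le2.12-t$, we have
\[2\gamma-t(2+\mu)\ge3.12-3t+\frac{1.9\,t(t-1)}{2.12-t}=\frac{4.9t^2-11.38t+6.6144}{2.12-t}.\]
The numerator is positive, because its discriminant is $129.5044-129.64224<0$.

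\emph{Case 2: $w>\kappa$.} The first iteration has $M=\{k\}$ and $t=w$. From its offers on, every active $i\ne k$ has $p_i\le\mu_0v_i/\gamma$, where
\[\mu\le\mu_0=2.9-1.9w<0.78.\]

Suppose first that $k\notin Q$. All prices in $Q$ are at most $1/2$, so again we may assume $|Q|\ge3$. Since $t\ge w$, we have $w+1-t\le1$ and thus $\mu\le2.9-1.9t$. Now \eqref{eq:prefix} with $\lambda=\mu_0$ gives
\[\gamma\,p(Q)\le t(2.23-0.95t)\le2.23^2/3.8<\gamma.\]

Suppose next that $k\in Q$. Then $k$ is the first member of $Q$. We claim that $v(Q-k)\le1$. This is clear if $|Q|\le2$. Otherwise, the loop condition and $w>1$ give
\[u\le v(Q-k)-u\le t-w<1-\frac{1.9w}{2.9}<\frac12,\]
and the claim follows. Using \eqref{eq:prices}, we conclude that
\[\gamma\,p(Q)\le w-\delta+\mu_0=2.56-0.9w<1.552<\gamma.\qedhere\]
\end{proof}

It remains to bound the value that is lost. An agent deleted after pruning can be charged in two ways: his cost uses up part of the budget of $O$, and he is also covered by Lemma \ref{lem:prune}(iii). We take a convex combination of the two.

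\begin{lemma}\label{lem:apx}
The output $M$ of \textsc{Det-Squeeze} satisfies $\opt\le(\rho+\beta)v(M)$.
\end{lemma}

\begin{proof}
Let $t=v(M)\ge1$, and let $A'$ be the final set of active agents. If $M$ is returned from inside the loop, let $\mu$ be the parameter of that iteration. Otherwise let $\mu=0$. In both cases
\begin{equation}\label{eq:mu}
(1-\mu)(w+1-t)\le\beta(t-1).
\end{equation}
Partition $O$ into $O_0=O\setminus A$, $O_1=O\cap(A\setminus A')$ and $O_2=O\cap A'$.

Each $i\in O_0$ has $v_i\le\psi(c_i)$, by Lemma \ref{lem:prune}(i). Each $i\in O_1$ refused an offer of at least $\mu v_i/\gamma$, so $\mu v_i\le\psi(c_i)$. By \eqref{eq:surcharge}, we get $v(O_0)+\mu v(O_1)\le\beta$. Parts (ii) and (iii) of Lemma \ref{lem:prune} give $v(O_1)+v(O_2)\le w+\rho$. Finally $\mu v(O_2)\le\mu\rho t$, since either $\mu=0$ or $v(f(A'))\le t$. Therefore
\begin{align*}
\opt&=\big(v(O_0)+\mu v(O_1)\big)+(1-\mu)\big(v(O_1)+v(O_2)\big)+\mu v(O_2)\\
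&\le\beta+(1-\mu)(w+\rho)+\mu\rho t\\
&=\rho t+\beta+(1-\mu)\big(w-\rho(t-1)\big)\\
&\le\rho t+\beta+(1-\mu)(w+1-t)\ \le\ (\rho+\beta)t,
\end{align*}
where the last line uses $\rho\ge1$, $t\ge1$ and \eqref{eq:mu}.
\end{proof}

\begin{theorem}\label{thm:det}
Given a deterministic $\rho$-approximation algorithm $f$ for the unbudgeted problem, \textsc{Det-Squeeze} is a deterministic, truthful, individually rational and budget feasible $(\rho+1.9)$-approximate mechanism for Independence System Knapsack. It computes the winners and their payments with $O(n^2)$ calls to $f$ and polynomial additional time.
\end{theorem}

\begin{proof}
By Lemmata \ref{lem:truth}, \ref{lem:budget} and \ref{lem:apx}, only the running time is left. The set $A'$ only shrinks, so it takes at most $n$ values, and each value determines $N$ and its at most $n$ nonempty prefixes. As $v(M)$ strictly increases, no prefix is chosen twice. Hence there are at most $n^2+1$ iterations. Every price is obtained by a constant number of arithmetic operations from $\tau$ and sums of input values.
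\end{proof}

Maximum weight matchings, common independent sets of two matroids (given by independence oracles), and independent sets of perfect graphs can be found in polynomial time \cite{Schrijver03}. For $d\ge3$, weighted $d$-dimensional matching has a polynomial time $(d-1)$-approximation \cite{CL12}, and a $(\frac{d+1}{2}+\eps)$-approximation when $d$ and $\eps>0$ are fixed \cite{Berman00}. We obtain the following.

\begin{corollary}
There are deterministic, truthful, individually rational, budget feasible, polynomial time mechanisms with ratio
\begin{enumerate}
\item[(i)] $2.9$ for the budgeted versions of weighted matching, weighted intersection of two matroids, and weighted independent set in perfect graphs;
\item[(ii)] $d+0.9$ for budgeted weighted $d$-dimensional matching with $d\ge3$, and $d/2+2.4+\eps$ when $d$ and $\eps>0$ are fixed.
\end{enumerate}
\end{corollary}

\section{The Limit of Black-Box Reductions}
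\label{sec:limit}

We now allow randomization and an independence oracle. In Subsection \ref{sub:rand} we bring the additive term arbitrarily close to $1$ for large $\rho$. In Subsection \ref{sub:lower} we show that it cannot be a constant smaller than $1$.

\subsection{A Randomized Mechanism for Large $\rho$}
\label{sub:rand}

Fix $\eps$ such that $1/\eps\ge10$ is an integer, and let $K=2/\eps^2+1$. The mechanism has two branches. The likely one, \textsc{Climb}, attains the desired ratio unless $O$ contains a few agents of large total value who leave part of the budget unused. The other branch tries to buy these agents by guessing their costs. A correct guess gains a constant factor, whereas the expected relative loss in either branch is only $O(1/\rho)$.

\textsc{Climb} works at a \emph{level} $\ell$ and uses the rate $r=(1+3\eps)\ell$. An agent is \emph{large} if $v_i>\eps\ell$, and \emph{small} otherwise. The subroutine \textsc{Search}$(X)$ goes through all sets $L\subseteq X$ of large agents with $v(L)\le r$; each has at most $1/\eps+3$ members. For each $L$ it runs $f$ on the union of $L$ with the small agents of $X$, and omits small agents from the result, one at a time, until the value is at most $r$. It returns the most valuable set obtained. In this subsection $A$ denotes the current set of active agents.
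\medskip

\begin{algorithm}[H]
\DontPrintSemicolon\NoCaptionOfAlgo
Set $M=\{i^*\}$\;
\While{true}{
Set $\ell=v(M)$ and $r=(1+3\eps)\ell$\;
Offer $v_i/r$ to every $i\in A\setminus M$, and then set $N=\textsc{Search}(A\setminus M)$\;
\lIf{$v(N)<(1-\eps)\ell$}{\Return $M$}
Offer $v_i/r$ to every $i\in M$\;
Replace $M$ by the more valuable of $N$ and $\textsc{Search}(A)$\;
\lIf{$v(M)\le(1+\eps)\ell$}{\Return $M$}
}
\caption{\textsc{Climb}}
\end{algorithm}

\begin{lemma}\label{lem:climb}
Let $\rho\ge1/\eps$. \textsc{Climb} returns an affordable independent set $M$ after $O(\eps^{-1}\log n)$ iterations. With $t=v(M)$ and the final $\ell$, $r$ and $A$:
\begin{enumerate}
\item[(i)] $\ell\ge v^*$ and $(1-\eps)\ell\le t\le(1+\eps)\ell$.
\item[(ii)] Every agent deleted by \textsc{Climb} has $v_i\le rc_i$.
\item[(iii)] If $S\subseteq A$ is independent and its large members have total value at most $r$, then $v(S)\le\rho t$.
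\end{enumerate}
\end{lemma}

\begin{proof}
The set $\{i^*\}$ is affordable. So is each result of \textsc{Search}, since it has value at most $r$ and its members have accepted $v_i/r$. No member of the returned set receives an offer after that set is found. The level starts at $v^*$, never exceeds $nv^*$, and grows by a factor greater than $1+\eps$ between iterations. Together with the two exit tests, this gives the number of iterations, (i) and (ii).

For (iii), note that a set from which \textsc{Search} omitted an agent has value greater than $r-\eps\ell>(1+\eps)\ell$. So nothing was omitted in the last call, say \textsc{Search}$(X)$. One of the sets $L$ tried there consists of the large members of $S\cap X$. Hence that call returned a set of value at least $v(S\cap X)/\rho$. At the second exit $X=A$, and we are done. At the first exit $X=A\setminus M$ and $t=\ell$, so $v(S)\le t+\rho(1-\eps)t\le\rho t$.
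\end{proof}

\begin{algorithm}[H]
\DontPrintSemicolon\NoCaptionOfAlgo
Toss a coin that shows heads with probability $1-\eps$\;
\eIf{it shows heads}{Let $M$ be the output of \textsc{Climb}\;}{
Offer each agent an independent uniform price from $\{1/K^2,2/K^2,\dots,1\}$\;
Let $M$ be a most valuable affordable independent set of at most $K$ agents\;}
\Return the more valuable of $M$ and $\textsc{Simple}(A\setminus M)$\;
\caption{\textsc{Rand-Climb}}
\end{algorithm}

\begin{theorem}\label{thm:rand}
Suppose we are given an independence oracle and a deterministic $\rho$-approximation algorithm $f$. Then \textsc{Rand-Climb} is universally truthful, individually rational and budget feasible, and it uses $n^{O(1/\eps^2)}$ queries and arithmetic operations. If $\rho\ge8K^{2K}/\eps^2$, it is $(\rho+1+14\eps)$-approximate.
\end{theorem}

\begin{proof}
For fixed coins the mechanism is descending, and both candidates in its last line are affordable. Its running time is dominated by the enumerations. So we only need to prove the ratio.

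Let $z=\opt/\rho$, and let $V$ be the value of the output. If $v^*>2z$, then Lemma \ref{lem:climb}(i) gives $\E[V]\ge(1-\eps)^2v^*\ge z$. Assume from now on that $v^*\le2z$, and measure the shortfall by
\[\Delta=\rho\cdot\max\{0,z-V\}/z.\]
Let $\Lambda$ be the total value of the members of $O$ deleted before the last line. Lemma \ref{lem:simple} gives $\rho z\le\Lambda+v(M)+(\rho+1)V+2v^*$. Whenever $V<z$, we have $v(M)<z$, and so
\begin{equation}\label{eq:short}
\Delta\le1+\frac{\Lambda+v(M)+2v^*}{z}\le6+\frac{\Lambda}{z}.
\end{equation}
On heads, if $V<z$, Lemma \ref{lem:climb} gives $\Lambda\le r\le2v(M)<2z$. On tails, agent $i$ refuses his random price with probability at most $c_i$, so the expectation of $\Lambda$ is at most $\sum_{i\in O}v_ic_i\le v^*\le2z$. Thus the conditional expectation of $\Delta$ is at most $8$ in each branch.

Call a set $L\subseteq O$ \emph{good} if $|L|\le K$, $c(L)\le1-1/K$ and $v(L)\ge(1+\eps)z$.

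\emph{Case 1: a good set $L$ exists.} With probability at least $\eps K^{-2K}$, the coin shows tails and each $i\in L$ is offered a price in $[c_i,c_i+1/K^2]$. Then $L$ is affordable and $V\ge(1+\eps)z$. Hence
\[\E[V]\ge z-8z/\rho+\eps^2K^{-2K}z\ge z.\]

\emph{Case 2: no good set exists.} We show that $\Delta\le1+5\eps$ on heads. Let $t$, $\ell$, $r$ and $A$ be as in Lemma \ref{lem:climb}. We may assume $t\le V<z$. If $\ell\le\eps z$, then $\Lambda+t+2v^*\le r+t+2\ell\le5\eps z$, and \eqref{eq:short} gives the claim.

So let $\ell>\eps z$, and let $L$ be the set of large members of $O\cap A$. Each has value greater than $\eps^2z$. We must have $|L|<K$. Otherwise, take $K$ members of $L$ and remove the most expensive one; the rest have cost at most $1-1/K$ and value greater than $2z$, and so form a good set.

If $c(L)\le1-1/K$, put $L'=L$. Otherwise obtain $L'$ from $L$ by removing its most expensive member. Either way $c(L')\le1-1/K$, and since $L'$ is not good, $v(L')<(1+\eps)z$. Let $S$ consist of $L'$ and the small members of $O\cap A$.

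If $L'=L$, then $v(O\setminus S)=\Lambda\le r$. If not, the deleted members of $O$ cost less than $1/K$ in total, and $v(O\setminus S)\le r/K+v^*$. As $v^*\le r$, in both cases
\begin{equation}\label{eq:rest}
v(O\setminus S)\le\Big(1+\frac1K\Big)r\le\frac{(1+\eps^2/2)(1+3\eps)}{1-\eps}\,t\le(1+5\eps)z.
\end{equation}
We apply Lemma \ref{lem:climb}(iii) twice. First, $S\setminus L'$ has no large members, so
\[\rho z=v(S\setminus L')+v(L')+v(O\setminus S)\le\rho t+3z.\]
Hence $z\le t/(1-3/\rho)$, and by the lower bound on $\rho$,
\[v(L')<(1+\eps)z\le\frac{(1+\eps)^2\ell}{1-3/\rho}\le(1+3\eps)\ell=r.\]
The lemma therefore applies to $S$ itself. With \eqref{eq:rest} it gives $\rho z\le\rho t+(1+5\eps)z$, and so $\Delta\le1+5\eps$, as claimed.

Averaging over the two branches, $\E[\Delta]\le a$, where $a=1+13\eps$. Thus $\E[V]\ge z(1-a/\rho)$, and
\[\frac{\opt}{\E[V]}\le\frac{\rho}{1-a/\rho}=\rho+a+\frac{a^2}{\rho-a}\le\rho+1+14\eps.\qedhere\]
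\end{proof}

\subsection{A Lower Bound}
\label{sub:lower}

Our lower bound holds for algorithms that are stronger than the mechanisms above. An \emph{oracle algorithm} may be randomized, knows $U$, $v$, $c$ and $\rho$, makes no payments, and must output a feasible set. It learns about $I$ through independence queries and \emph{approximation queries}. The latter specify any nonnegative weight vector $y$, and are answered with an independent set whose weight is within a factor $\rho$ of the maximum. The guarantee must hold for every deterministic oracle of this kind.

\begin{theorem}\label{thm:lower}
For all fixed $\rho\ge1$ and $\eta\in(0,1)$, every $(\rho+1-\eta)$-approximate oracle algorithm needs $2^{\Omega(n)}$ queries in the worst case, for infinitely many $n$. This holds even if all values are equal to $1$.
\end{theorem}

\begin{proof}
Let $\eps\le1/3$ be the reciprocal of an integer, let $m$ be a large multiple of $1/\eps$, and put $s=\eps m$. The set $U$ consists of a set $C$ of $\lfloor\rho m\rfloor$ agents of cost $0$ and a set $D$ of $m/\eps$ agents of cost $1/m$. All values are $1$.

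Let $I_0$ contain the sets that, after the removal of at most $s$ agents, become either a subset of $D$ or a subset of $C$ of size at most $m$. A set in $I_0$ of cost at most $1$ has value at most $m+s$. For each $y$, fix a set $f_0(y)$ of maximum weight in $I_0$.

Form a random set $R$ by including each agent of $C$ with probability $1-2\eps$ and each agent of $D$ with probability $\eps$, independently. Let $I=I_0\cup2^R$. The approximation oracle returns $R$ if $y(R)>\rho\cdot y(f_0(y))$, and $f_0(y)$ otherwise. This is a valid oracle for $I$. We claim that for any fixed query, the answer differs from the one given by $(I_0,f_0)$ with probability at most $e^{-\eps^2s}$.

For an independence query $S$, a different answer requires $S\notin I_0$ and $S\subseteq R$. Then $|S|>s$, and the probability is at most $(1-2\eps)^s\le e^{-\eps^2s}$.

For an approximation query $y$, let $T$ consist of the $s$ heaviest agents. If one of them has weight $0$, then $y(R)\le y(T)\le y(f_0(y))$, and the answer is unchanged. Otherwise, scale $y$ so that the smallest weight in $T$ is $1$, and put
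\[Z=\max\{y(C\setminus T)/\rho,\ y(D\setminus T)\}.\]
We get a member of $I_0$ by adding to $T$ either $D\setminus T$, or the $m$ heaviest agents of $C\setminus T$ (all of them, if there are fewer). So $y(f_0(y))\ge y(T)+Z$. A different answer thus requires $y(R)>y(T)+\rho Z$, and therefore
\[X:=y(R\setminus T)-|T\setminus R|>\rho Z.\]
The weights outside $T$ lie in $[0,1]$, and $\E[y(R\setminus T)]\le(1-2\eps)\rho Z+\eps Z\le(1-\eps)\rho Z$. Each agent of $T$ is missing from $R$ with probability at least $2\eps$. By independence and the inequality $e^{\eps x}\le1+(e^\eps-1)x$ on $[0,1]$,
\[\E\big[e^{\eps X}\big]\le e^{(e^\eps-1)(1-\eps)\rho Z}\big(1-2\eps(1-e^{-\eps})\big)^s\le e^{\eps\rho Z-\eps^2s}.\]
Here we used $(e^\eps-1)(1-\eps)\le\eps$ and $1-e^{-\eps}\ge\eps/2$. Markov's inequality now proves the claim.

Consider an algorithm that makes at most $e^{\eps^3m/2}$ queries, and fix its coins. Apply the claim to each query of its run on $(I_0,f_0)$. Except with probability $e^{-\eps^3m/2}$, its run on the random instance is identical, and its output has value at most $(1+\eps)m$. Since $n=\Theta(m)$, its expected value is at most $(1+\eps)m+o(m)$. On the other hand,
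\[\E[\opt]\ge\E\big[|R\cap C|+\min\{m,|R\cap D|\}\big]=\big((1-2\eps)\rho+1\big)m-o(m),\]
because $|R\cap D|$ has mean $m$ and variance at most $m$. For small enough $\eps$ and all large $m$, the ratio of the two expectations exceeds $\rho+1-\eta$. So the algorithm fails its guarantee for some choice of $R$.
\end{proof}

\begin{rem}
In these instances $v^*/\opt\to0$. By Lemma \ref{lem:simple}, \textsc{Simple} has ratio $\rho+1+o(1)$ on all instances with that property. So in this regime it is asymptotically optimal among reductions with polynomially many queries, for every fixed $\rho$. Theorem \ref{thm:lower} does not exclude better ratios for a specific family whose structure is known to the mechanism.
\end{rem}

\section{Conclusions}

For additive values on an independence system, truthfulness and budget feasibility together cost only an additive constant over the ratio of a deterministic algorithm for the unbudgeted problem. In the oracle model this constant lies between $1$ and $1.9$ for every $\rho$, and with randomization and independence queries it tends to $1$ as $\rho$ grows. The main question left open is whether a universally truthful reduction can achieve $\rho+1$ for all $\rho$. For $\rho=1$, this would extend the optimal mechanism of \cite{GJLZ20} from Knapsack to matchings. It would also be interesting to find the best additive term for deterministic reductions, and to learn whether it stays bounded away from $1$ for large $\rho$.

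\end{document}
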